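# What Lazy Neural Operators Cannot Learn, and for How Long

Claude

*Autonomous unpublished manuscript*

**Abstract.** The neural tangent kernel (NTK) theory of two-layer neural operators is motivated by the statement that any operator the networks can approximate can also be approximated from the reproducing kernel Hilbert space (RKHS). We show that this fails for every admissible non-affine activation once the features fill a neighbourhood of the origin. For GELU, erf and related activations any open set suffices, because the RKHS consists of solutions of a linear partial differential equation. At width $M$, the missing operators become available at distance $M^{1/4}$ from the initialization, and we compute the limiting approximation error at that scale. For tanh and features that fill a ball, we determine when gradient descent (GD) starts to learn the missing part. For a typical target this time is proportional to the source exponent $r\in(1/2,1)$ of the learnable part. Thus a faster rate in the kernel phase causes a longer stall.

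## 1 Introduction

Neural operators learn maps between function spaces, such as solution operators of differential equations, from sampled input and output functions. Nguyen and Mücke (2024), cited below as [NM], proved that $T$ steps of GD on a wide two-layer neural operator give an error of order $T^{-r}$ under a source condition with exponent $r$. Nguyen and Mücke (2026) extend the underlying random feature theory, and Shi, Yang and Zhou (2026) treat encoder–decoder networks in the same regime.

A source condition puts the target in the closure of the RKHS. To justify this, [NM] state that the RKHS approximates whatever the networks approximate. Their Theorem 3.2, however, has an error term that grows with the distance of the network from its initialization. We ask whether the unrestricted statement is true, and what GD does if it is not. The question arises from two choices in their model. The hidden weights start on the unit sphere, and the bias is a function rather than a constant, so the features can fill an open set.

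**Universality of tangent kernels.** Tangent kernels are usually analysed for inputs on a sphere (Bietti and Mairal, 2019; Holzmüller and Schölpple, 2025). The familiar failure of universality is a parity obstruction, which the network shares with its kernel (Basri et al., 2019). Yehudai and Shamir (2019) and E and Wojtowytsch (2021) separate networks from kernels by their rates of approximation. Closest in spirit are Holzmüller and Steinwart (2022), who show that zero initial biases can make ReLU networks inconsistent on one-dimensional data. Two classical facts are also related. Superpositions of plane waves of unit frequency solve the Helmholtz equation. Ridge functions with directions on an algebraic cone solve an equation with constant coefficients (Lin and Pinkus, 1993).

**Beyond the lazy regime.** Improving on Chizat, Oyallon and Bach (2019), Boix-Adserà and Littwin (2023) prove that linearization is accurate for times $o(\sqrt M)$. They show that this is tight for a model with one parameter and ask what happens just beyond. Bai and Lee (2020) and Nichani, Bai and Lee (2022) exploit second-order terms at distance $M^{1/4}$, using modified training algorithms. Logarithmic escape times are well known for small initialization; see Kunin et al. (2025).

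**Contribution.** We show that the RKHS of [NM] contains at most two radial profiles per spherical harmonic, while the networks produce infinitely many. We characterize the analytic activations for which the RKHS obeys a differential equation, and we give the exact asymptotic form of the approximation theorem. We then follow the unmodified algorithm of [NM] past the horizon $\sqrt M$, with finite samples and a kernel that has no spectral gap. In the tanh model we obtain the escape time with its leading constant. This constant depends on the source exponent because of a cancellation caused by the output weights $\pm\tau$.

**Organization.** Section 2 fixes the model. Section 3 states the results and outlines the proofs, and Section 4 gives examples. The proofs are in the Appendix.

## 2 Setup

We observe i.i.d. pairs of functions $(u_i,v_i)$, $i\le n_{\mathcal U}$, at i.i.d. points $x_j$, $j\le n_{\mathcal X}$, drawn independently of the functions. A fixed operator $A$ and a bias function $c$ define the features
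$$J(u)(x)=\big(A(u)(x),u(x),c(x)\big)\in\mathbb R^d,\qquad d\ge2 .$$
The standing assumptions of [NM] hold throughout.

**Assumption 2.1 (Data and Activation).** We have $|v(x)|\le1$ and $\|J(u)(x)\|_1\le1$. The activation satisfies $|\sigma(t)|\le1+|t|$ and $|\sigma'|,|\sigma''|\le C_\sigma$, and $\sigma''$ is Lipschitz.

Let $\nu$ be the law of $J(u)(x)$, and let $f^*(z)=\mathbb E[v(x)\mid J(u)(x)=z]$. Norms of functions of $z$ are taken in $L^2(\nu)$. For the regression operator $G^*$,
$$\|f\circ J-G^*\|_{L^2}^2=\|f-f^*\|^2+\|f^*\circ J-G^*\|_{L^2}^2 .$$
We therefore identify the operator $f\circ J$ with the function $f$.

### 2.1 Two-Layer Neural Operator

A neuron $\xi=(a,b)\in\mathbb R^{1+d}$ computes $\psi_\xi(z)=a\,\sigma(b\cdot z)$. The network with parameter $\theta=(a_m,b_m)_{m\le M}$ is
$$f_\theta=M^{-1/2}\sum_{m=1}^M\psi_{(a_m,b_m)} .$$
Let $\overline{\mathcal F}$ be the closure in $L^2(\nu)$ of the networks of all widths.

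**Gradient Descent.** Let $\langle\cdot,\cdot\rangle_n$ be the empirical inner product over all $n_{\mathcal U}n_{\mathcal X}$ observations. We iterate
$$\theta_{t+1}=\theta_t-\tfrac\alpha2\nabla_\theta\|v-f_{\theta_t}\|_n^2,\qquad 0<\alpha<\kappa^{-2},\quad \kappa^2=4+\tau^2C_\sigma^2 .$$

**Initialization.** The vector $\theta_0$ consists of $M/2$ pairs $(\tau,\omega)$, $(-\tau,\omega)$, with independent uniform directions $\omega$ on the unit sphere $\mathbb S$. Let $\pi_0$ be the uniform law on $\Sigma=\{\pm\tau\}\times\mathbb S$.

### 2.2 Neural Tangent Kernel

On $\mathcal K=L^2(\pi_0;\mathbb R^{1+d})$ define
$$\mathcal ZW=\int\nabla_\xi\psi_\xi\cdot W(\xi)\,d\pi_0(\xi),\qquad \mathcal L=\mathcal Z\mathcal Z^*,\qquad \mathcal C=\mathcal Z^*\mathcal Z .$$
Under our identification, $\mathcal L$ is the integral operator of the vector-valued NTK of [NM], and the RKHS is the range of $\mathcal Z$. Since $\mathcal Z^*h$ is continuous on $\Sigma$, the closure of the RKHS is
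$$\overline{\mathcal H}=\overline{\operatorname{span}}\{\sigma(\omega\cdot z),\ (\omega\cdot z)\,\sigma'(\omega\cdot z):\omega\in\mathbb S\}\subseteq\overline{\mathcal F}.\tag{2.1}$$
Tangential derivatives in $\omega$ need not be listed, being limits of difference quotients. We write $\Pi$ for the orthogonal projection onto $\overline{\mathcal H}$ and split
$$f^*=f_\parallel+f_\perp,\qquad f_\parallel=\Pi f^* .$$

## 3 Main Results

### 3.1 Assumptions and Main Results

**Assumption 3.1 (Full-Dimensional Features).** On some nonempty open set $\Omega\subset\mathbb R^d$, the law $\nu$ dominates a positive multiple of Lebesgue measure.

**Theorem 3.2 (Failure of the Approximation Property).** *Let Assumption 3.1 hold with $0\in\Omega$. If $\sigma$ is not affine, then $\overline{\mathcal H}$ has infinite codimension in $\overline{\mathcal F}$.*

Call $\sigma$ *D-finite* if it solves a nontrivial linear ordinary differential equation with polynomial coefficients.

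**Theorem 3.3 (Hidden Equation).** *Let Assumption 3.1 hold, and let $\sigma$ be real analytic and not affine. There is a nonzero linear differential operator $\mathcal D$ with smooth coefficients such that*
$$\mathcal Df=0\quad\text{in }\Omega,\text{ in the sense of distributions, for all }f\in\overline{\mathcal H}$$
*if and only if $\sigma$ is D-finite. In that case $\overline{\mathcal H}$ has infinite codimension in $\overline{\mathcal F}$, wherever $\Omega$ lies.*

With $\mathsf E=z\cdot\nabla$, one may take the following operators.

| Activation | $\mathcal D$ |
|---|---|
| sin | $(\Delta+1)^2$ |
| erf | $(\Delta+2\mathsf E)(\Delta+2\mathsf E+4)$ |
| GELU | $(\Delta+\mathsf E-1)(\Delta+\mathsf E+1)(\Delta+\mathsf E+3)$ |

For analytic $\sigma$ there is a simple remedy: append to $c$ one channel that is identically zero. The effective initial weights then fill the unit ball. For $h\perp\overline{\mathcal H}$, the analytic function $b\mapsto\langle h,\sigma(b\cdot z)\rangle$ vanishes on that ball and hence everywhere. So $\overline{\mathcal H}=\overline{\mathcal F}$.

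**How far the weights must move.** Let $\mathcal B$ be the closed convex hull of $0$ and the functions
$$\frac{(I-\Pi)\psi_\xi}{\operatorname{dist}(\xi,\Sigma)^2},\qquad \xi\notin\Sigma .$$

**Theorem 3.4 (Critical Radius).** *If $R_M\to\infty$ and $R_M^2/\sqrt M\to\vartheta\in[0,\infty)$, then in probability*
$$\inf_{\|\theta-\theta_0\|\le R_M}\|f_\theta-f^*\|\ \longrightarrow\ \operatorname{dist}(f_\perp,\vartheta\mathcal B).$$
*The limit equals $\|f_\perp\|$ at $\vartheta=0$ and decreases to $\operatorname{dist}(f^*,\overline{\mathcal F})$ as $\vartheta\to\infty$.*

**How long gradient descent stalls.** Define
$$q(\omega)=\big\langle f_\perp,(\omega\cdot z)^2\sigma''(\omega\cdot z)\big\rangle,\qquad \Lambda=\tau\max_{\mathbb S}|q|,\qquad T_M=\frac{r\sqrt M\log M}{2\alpha\Lambda},$$
where $r$ is the exponent in the next assumption.

**Assumption 3.5 (Source Condition for the Learnable Part).** We have $f_\parallel=\mathcal L^rh$ with $h\in L^2(\nu)$ and $r\in[1/2,1)$. Moreover $\Lambda>0$ and $n_{\mathcal U},n_{\mathcal X}\ge M^2$.

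**Assumption 3.6 (Tanh on a Ball).** The activation is $\tanh$. The law $\nu$ is supported on a ball $\{|z|\le R\}$, on which its density lies between two positive constants.

**Theorem 3.7 (Plateau).** *Let Assumption 3.5 hold, and also Assumption 3.6 if $r>1/2$. Fix $\delta\in(0,1/2)$ and $\eta>0$. With probability tending to one as $M\to\infty$, for all $t\le(1-\delta)T_M$,*
$$\|f_{\theta_t}-f_\parallel\|\le M^\eta\,(t+1)^{-r}\,e^{\alpha\Lambda t/\sqrt M},\qquad \operatorname{dist}(f_{\theta_t},\overline{\mathcal H})\le M^{\eta-r\delta}.$$

So GD approaches the wrong operator at essentially the rate of [NM]. The horizon $T_M$ is exact for typical targets. Let $(\mu_j,\phi_j)$ be the eigenpairs of $\mathcal L$ with $\mu_1\ge\mu_2\ge\dots>0$, and put
$$T(\gamma)=\min\{t:\ \|f_{\theta_t}-f^*\|^2\le\|f_\perp\|^2-\gamma\}.$$
This is the first time that the network beats every element of the RKHS by $\gamma$.

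**Theorem 3.8 (Escape Time).** *Let Assumptions 3.5 and 3.6 hold with $r\in(1/2,1)$. Fix $\nu$ and $f_\perp$, and draw*
$$h=c_h\sum_j j^{-1}\varsigma_j\phi_j ,$$
*where $c_h>0$ and the $\varsigma_j$ are i.i.d. uniform on $[-1,1]$. There is $\gamma_0>0$ such that for every $\gamma\in(0,\gamma_0)$,*
$$\frac{T(\gamma)}{\sqrt M\log M}\ \longrightarrow\ \frac{r}{2\alpha\Lambda}$$
*in probability over the target, the data and the initialization. With probability tending to one, no neuron moves by more than $M^{-1/(8d)}$ before time $T(\gamma)$.*

We comment on these results. For $f_\perp=0$, the theory of [NM] covers times up to about $M^{1/(2r)}$. In Theorem 3.8, an arbitrarily small component $f_\perp$ with $\Lambda>0$ ends the kernel regime much earlier. The tangent kernel is still asymptotically unchanged at that moment, yet the network has learned something orthogonal to its RKHS.

Our results contradict the informal approximation statement in [NM], but not their rates under the source condition. Several cases remain open. We do not know whether the approximation property holds for tanh when the features avoid the origin. We prove the matching escape time only under Assumption 3.6 and for $r<1$, and the sample size $M^2$ is not optimized.

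### 3.2 Outline of Proof

Theorem 3.2 follows from the Funk–Hecke formula. Theorem 3.3 uses a dimension count that is standard for D-finite functions (Lipshitz, 1988). The set $\mathcal B$ is a weighted version, modulo $\overline{\mathcal H}$, of the variation ball of Bach (2017).

For the dynamics, $f_\perp$ creates a radial instability with growth rate $\alpha\Lambda/\sqrt M$ per step. The kernel phase displaces the weights by order one. If this displacement were amplified to the critical radius $M^{1/4}$, the escape time would be $T_M$ with $r=1/2$, whatever the target.

Lemma C.2 shows that it is not amplified. The instability first moves both neurons of a pair together, which does not change the output to first order. It then returns a force as smooth as the original displacement, which the kernel damps. Only the part of $f_\parallel$ still unfitted after $\sqrt M$ steps grows exponentially. That part has size $M^{-r/2}$, which gives $T_M$.

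We transfer this from a linear recursion to GD by a bootstrap of the kind used by Guo and Strauss (1995). The last stretch is nonlinear. There we show that an energy quotient is almost monotone, an idea related to Levine (1973) and Lyu and Li (2020).

## 4 Illustration

Consider the Poisson problem of [NM] on $(0,1)$, with uniform $x$. Let $u$ be a quadratic polynomial with independent uniform coefficients in $[-\frac1{12},\frac1{12}]$, and let $c(x)=x-\frac12$. Give the network the exact solution operator as $A$, so that $f^*(z)=z_1$.

The map from the coefficients and $x$ to $J(u)(x)$ is a submersion at $u=0$, $x=\frac12$. Hence Assumption 3.1 holds with $0\in\Omega$. For tanh we have $z_1\in\overline{\mathcal F}\setminus\overline{\mathcal H}$, as shown after the proof of Theorem 3.2. The source condition therefore fails for every $r>0$, although the answer is one of the input channels.

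For GELU, the operator $u\mapsto u\,A(u)$ corresponds to $z_1z_2\in\overline{\mathcal F}$. It is not in $\overline{\mathcal H}$, since $\mathcal D(z_1z_2)=15z_1z_2$. These two gaps may be numerically small, whereas a target in $\overline{\mathcal F}\ominus\overline{\mathcal H}$ is missed entirely.

For an instance of Assumption 3.6, take $u(x)=\zeta_1\cos x+\zeta_2\sin x$ on the circle, with $\zeta$ uniform on the disc of radius $\frac12$. Let $A$ be the mean-zero antiderivative and use no bias. Then $J(u)(x)$ is an orthogonal image of $\zeta$.

## A Preliminaries

Put $\epsilon=M^{-1/2}$ and $s_t=\alpha\epsilon t$. Let $\xi_m$ be the initial neurons, $w=\theta-\theta_0=(w_m)_m$ the displacement, and $|w|_\infty=\max_m|w_m|$. We write $f_w$ for $f_\theta$, $Z_w$ for its derivative in $w$, and $Z=Z_0$. Then $f_0=0$ and $\|Z\|,\|\mathcal Z\|\le\kappa$.

Constants $C$ do not depend on $M$, $t$ or $\delta$. We write $x\lesssim y$ if, for every $\eta>0$, $x\le M^\eta y$ for large $M$, uniformly in $t$. The estimates for GD depend on the data law only through $\nu$, $f_\perp$, $r$ and a bound on $\|h\|$.

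**Taylor bounds.** For $\xi\in\Sigma$ and every $y\in\mathbb R^{1+d}$,
$$|\psi_{\xi+y}-\psi_\xi-\nabla\psi_\xi\cdot y|\le C|y|^2 .\tag{A.1}$$
If $|w|_\infty,|w'|_\infty\le1$, all neurons lie in $\Xi=\{|a|\le\tau+1,\ |b|\le2\}$. There $\nabla^2\psi$ is bounded and Lipschitz, and
$$\|f_{w'}-f_w-Z_w(w'-w)\|\le C\epsilon\|w'-w\|^2 .\tag{A.2}$$

**The potential.** Let $U(\xi)=\langle f_\perp,\psi_\xi\rangle=a\Phi(b)$. By (2.1), $\Phi$ and $\nabla\Phi$ vanish on $\mathbb S$, so $\nabla^2\Phi$ annihilates tangent vectors. With $\mathbf n=(0,\omega)$ we obtain, on $\Sigma$,
$$U=0,\qquad\nabla U=0,\qquad\nabla^2U=Q:=a\,q(\omega)\,\mathbf n\mathbf n^\top .\tag{A.3}$$
The matrix field $Q$ acts by multiplication on $\mathcal K$ and on displacements, with norm at most $\Lambda$. For a field $W$ put $[W]=(\epsilon W(\xi_m))_m$. Then $Q[W]=[QW]$ and $Z^*h=[\mathcal Z^*h]$.

**Funk–Hecke formula.** For a spherical harmonic $Y$ of degree $\ell$,
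$$\int\sigma(\rho\,\omega\cdot\omega')Y(\omega')\,d\omega'=\lambda_\ell(\rho)Y(\omega),\qquad\lambda_\ell(\rho)=\int\sigma(\rho\omega_1)P_\ell(\omega_1)\,d\omega .\tag{A.4}$$
Here $P_\ell$ is the Gegenbauer polynomial of $\mathbb S$ with $P_\ell(1)=1$.

**Lemma A.1.** *Let $\mathcal T=I-\alpha\mathcal C+\alpha\epsilon Q$. For large $M$ and $\vartheta,\vartheta'\in[0,\frac12]$,*
$$\|\mathcal C^\vartheta\mathcal T^t\mathcal C^{\vartheta'}\|\le Ce^{\Lambda s_t}(t+1)^{-\vartheta-\vartheta'} .$$
*The same holds with $Z^*Z$ in place of $\mathcal C$.*

*Proof.* Let $\mathcal C_\epsilon=\mathcal C+\epsilon(\Lambda-Q)\succeq\mathcal C$. Then $\mathcal T=1+\alpha\epsilon\Lambda-\alpha\mathcal C_\epsilon\succeq0$. The Löwner–Heinz inequality gives $\mathcal C^{2\vartheta}\preceq\mathcal C_\epsilon^{2\vartheta}$. So the norm is at most $\|\mathcal C_\epsilon^{\vartheta+\vartheta'}\mathcal T^t\|\le e^{\Lambda s_t}\sup_{0\le x\le C}x^{\vartheta+\vartheta'}e^{-\alpha tx}$. ∎

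With $\hat U_w(\xi)=\langle v-f_w,\psi_\xi\rangle_n$, GD reads
$$w_{t+1}=w_t+\alpha G_t,\qquad G_t=\big(\epsilon\nabla\hat U_{w_t}(\xi_m+w_{t,m})\big)_m .$$

**Lemma A.2.** *Let $n=\min(n_{\mathcal U},n_{\mathcal X})\ge M^2$. With probability tending to one, for all $|w|_\infty\le1$,*
$$\|\hat U_w-\langle f^*-f_w,\psi_\cdot\rangle\|_{C^2(\Xi)}\lesssim\epsilon^2(1+\|w\|).$$

*Proof.* Let $\mathcal G$ consist of the $\psi_\xi$, $\xi\in\Xi$, and their partial derivatives in $\xi$ up to order two. For $g,g'\in\mathcal G$, the empirical means of $vg$ and $gg'$ change by at most $C/n_{\mathcal U}$ when one function pair is replaced, and by at most $C/n_{\mathcal X}$ when one point is replaced. McDiarmid's inequality and a net of $\Xi^2$ bound all their deviations by $C\sqrt{\log n/n}\lesssim\epsilon^2$. Finally,
$$f_w=\epsilon\sum_m\int_0^1\nabla\psi_{\xi_m+sw_m}\cdot w_m\,ds$$
is a mixture of elements of $\mathcal G$ with total mass at most $C\|w\|$. ∎

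## B Approximation Results

**Proof of Theorem 3.2.** Let $\{|z|<\rho_0\}\subset\Omega$, and let $Y\ne0$ be a harmonic of degree $\ell$. The map $\mathcal Rf(\rho)=\int f(\rho\omega)Y(\omega)\,d\omega$ is bounded from $L^2(\nu)$ to $L^2((0,\rho_0),\rho^{d-1}d\rho)$. By (2.1) and (A.4),
$$\mathcal R\overline{\mathcal H}\subseteq\operatorname{span}\{\lambda_\ell,\rho\lambda_\ell'\},\qquad\lambda_\ell(s\,\cdot)\in\mathcal R\overline{\mathcal F}\quad\text{for all }s>0 .\tag{B.1}$$

If $\lambda_\ell\equiv0$ for all $\ell\ge2$, then $\sigma(\rho\omega_1)$ is affine in $\omega_1$ for each $\rho$, so $\sigma$ is affine. Choose $\ell\ge2$ with $\lambda_\ell\not\equiv0$. Since $P_\ell$ is orthogonal to affine functions, $|\lambda_\ell(\rho)|\le C\min(\rho,\rho^2)$. Thus $e^{-3x/2}\lambda_\ell(e^x)$ is a nonzero element of $L^2(\mathbb R)$. Its translates are linearly independent, by the Fourier transform.

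For every $k$, the functions $\lambda_\ell(j\,\cdot)$, $1\le j\le k$, are therefore independent on $(0,\infty)$, and hence on some interval $(0,\rho_1)$. After a common dilation they are independent on $(0,\rho_0)$. So $\mathcal R\overline{\mathcal F}$ has infinite dimension, and (B.1) proves the claim. ∎

For tanh, the coefficients of $\rho,\rho^3,\rho^5$ in $\lambda_1$ are nonzero. An identity $x\lambda_1+y\rho\lambda_1'=\rho$ would force $x+3y=x+5y=0$, which is impossible. Hence $z_1=\lim_{s\to0}\tanh(sz_1)/s$ lies in $\overline{\mathcal F}\setminus\overline{\mathcal H}$. Likewise $\rho^2\lambda_1''\notin\operatorname{span}\{\lambda_1,\rho\lambda_1'\}$. So under Assumption 3.6, $\Lambda=0$ only for $f_\perp$ in a proper closed subspace of $\overline{\mathcal H}^\perp$.

**Proof of Theorem 3.3.** For $|\omega|=1$ and smooth $F$,
$$\mathsf E^i\Delta^j[F(\omega\cdot z)]=\big((t\partial_t)^i\partial_t^{2j}F\big)(\omega\cdot z).\tag{B.2}$$
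Suppose $p\,\sigma^{(k)}=\sum_{j<k}p_j\sigma^{(j)}$ with polynomial coefficients and $p\ne0$. By induction, $p^m\sigma^{(m)}$ is a combination of $\sigma,\dots,\sigma^{(k-1)}$ with polynomial coefficients of degree $O(m)$. The $(K+1)^2$ pairs
$$p^{3K+1}\,(t\partial_t)^i\partial_t^{2j}(\sigma,\ t\sigma'),\qquad0\le i,j\le K,$$
therefore lie in a space of dimension $O(K)$. For large $K$ they are linearly dependent. By (B.2), some operator $\mathcal D=\sum_jc_j(\mathsf E)\Delta^j$, with polynomials $c_j$ not all zero, annihilates the generators in (2.1). Convergence in $L^2(\nu)$ implies distributional convergence in $\Omega$, so $\mathcal D$ annihilates $\overline{\mathcal H}$.

Let $j_0$ be minimal with $c_{j_0}\ne0$. For large $m$, the polynomial $\mathcal Dz_1^m$ has degree exactly $m-2j_0$. Also $z_1^m\in\overline{\mathcal F}$ whenever $\sigma^{(m)}(0)\ne0$. This holds for infinitely many $m$, because a non-affine function with bounded derivative is not a polynomial. Hence $\mathcal D\overline{\mathcal F}$ has infinite dimension.

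Conversely, suppose $\mathcal D$ exists. Choose $z_0\in\Omega\setminus\{0\}$ at which its coefficients do not all vanish. Then
$$\sum_{j\le k}H_j(\omega)\,\sigma^{(j)}(\omega\cdot z_0)=0\qquad(\omega\in\mathbb S),$$
with homogeneous polynomials $H_j$ and $H_k\ne0$. Multiply by $H_k$ and average over the orthogonal maps fixing $z_0$. The coefficients become polynomials in $\omega\cdot z_0$, and the leading one is nonzero. The resulting equation for $\sigma$ holds on an interval, and by analyticity on $\mathbb R$. ∎

To check the table, apply (B.2) to $\sigma$ and $t\sigma'$. For sin this is immediate. The operator $\partial_t^2+2t\partial_t$ has eigenvalues $0$ and $-4$ on erf and $te^{-t^2}$. For GELU let $g$ be the Gaussian density. The functions $\sigma+g$, $g$, $g''$ are eigenfunctions of $\partial_t^2+t\partial_t$ with eigenvalues $1,-1,-3$, and $t\sigma'=\sigma+g+g''$.

**Proof of Theorem 3.4.** By (A.1), $\mathcal B$ is bounded. Since $\operatorname{dist}(\xi_m+w_m,\Sigma)\le|w_m|$, we have $(I-\Pi)f_w\in\epsilon\|w\|^2\mathcal B$. This gives the lower bound.

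For the upper bound fix finitely many $y_j\notin\Sigma$, with nearest points $\bar y_j\in\Sigma$ at distances $d_j$. Fix weights $c_j\ge0$ with $\sum c_j<\vartheta$; if $\vartheta=0$, take no points. With probability tending to one, far more than $\sqrt M$ neurons start within $1/\log M$ of each $\bar y_j$. Move $\lfloor c_j\sqrt M/d_j^2\rfloor$ of them to $y_j$, using disjoint sets. This contributes $(\sum c_j+o(1))\sqrt M$ to $\|w\|^2$.

Move every other neuron by $\epsilon W(\xi_m)$, for a fixed bounded field $W$. This contributes $O(1)$. By (A.1) and the law of large numbers,
$$f_w\to\sum_jc_jd_j^{-2}(\psi_{y_j}-\psi_{\bar y_j})+\mathcal ZW .$$
Such limits are dense in $\overline{\mathcal H}+\vartheta\mathcal B$. The last assertion holds because $\mathcal B$ is symmetric and its span is dense in $\overline{\mathcal F}\ominus\overline{\mathcal H}$. ∎

## C The Linear Recursion

Put $\beta=r-\frac12$. By the polar decomposition of $\mathcal Z$, we have $f_\parallel=\mathcal ZW^\dagger$, where $W^\dagger=\mathcal C^\beta\tilde h$, $\tilde h\in\overline{\operatorname{ran}\mathcal Z^*}$ and $\|\tilde h\|\le\|h\|$. We study
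$$W_0=0,\qquad W_{t+1}=\mathcal TW_t+\alpha\mathcal CW^\dagger,\qquad t\le T_M .\tag{C.1}$$
The relevant scales are
$$B_t=(t+1)^{-r}e^{\Lambda s_t},\qquad\Gamma_t=\epsilon^re^{\Lambda s_t}\lesssim B_t,\qquad N_t=1+\epsilon^{-1/2}\Gamma_t .$$

Define the isometry $\iota:L^2(\mathbb S)\to\mathcal K$ by $\iota p=(a/\tau)\,p(\omega)\,\mathbf n$. Since $a^2=\tau^2$, the field $Q\iota p=\tau qp\,\mathbf n$ does not depend on the sign of $a$. Therefore
$$\mathcal ZQ\iota p=0,\qquad\langle\iota p,Q\iota p\rangle=0,\qquad Q^2\iota p=\iota(\tau^2q^2p).\tag{C.2}$$

**Lemma C.1.** *Let Assumption 3.6 hold and put $\varphi(\rho)=2\rho/(\pi+\sqrt{\pi^2+4\rho^2})$. Let $Y$ be a harmonic of degree $\ell$ and unit norm. If $\ell$ is even, then $\mathcal Z\iota Y=0$ and $\langle q,Y\rangle=0$. If $\ell$ is odd, then $\iota Y\in\operatorname{ran}\mathcal C^{1/2}$ and*
$$|\langle q,Y\rangle|\le\varphi(R)^\ell e^{o(\ell)},\qquad\|\mathcal C^\vartheta\iota Y\|\le\varphi(R)^{2\vartheta\ell}e^{o(\ell)}\quad(|\vartheta|\le\tfrac12).$$

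*Proof.* In polar coordinates, (A.4) gives $\mathcal Z\iota Y=\tau\rho\lambda_\ell'Y$ and $\langle q,Y\rangle=\langle f_\perp,\rho^2\lambda_\ell''Y\rangle$. For even $\ell$ we have $\lambda_\ell=0$. Let $\ell$ be odd.

*Upper bound.* The function $\varphi$ is holomorphic on $|\rho|<\pi/2$, vanishes only at $0$, and has $\varphi'(0)=1/\pi$. For complex $\rho$, the function $x\mapsto\tanh(\rho x)$ is holomorphic inside the ellipse with foci $\pm1$ through $i\pi/(2\rho)$. The semi-axes of this ellipse sum to $1/|\varphi(\rho)|$.

Since $P_\ell$ is orthogonal to polynomials of lower degree, Bernstein's approximation theorem gives $|\lambda_\ell/\varphi^\ell|\le e^{o(\ell)}$ on $|\rho|=3/2$. The quotient is holomorphic, because $\lambda_\ell$ vanishes to order $\ell$ at $0$. The maximum principle and Cauchy's estimates yield
$$|\rho^j\lambda_\ell^{(j)}/\varphi^\ell|\le e^{o(\ell)}\qquad(|\rho|\le5/4,\ j\le2).\tag{C.3}$$
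As $R\le1$ and $\varphi$ increases on $[0,R]$, this proves the bounds for $q$ and for $\vartheta=\frac12$.

*Lower bound.* The odd Taylor coefficients of tanh are nonzero, and the one of order $k$ has size $(2/\pi)^ke^{o(k)}$. By Rodrigues' formula, $\int\omega_1^kP_\ell(\omega_1)\,d\omega$ is positive and equals $2^{-\ell}e^{o(\ell)}$ for $k=\ell,\ell+2$. So the coefficients of these two orders in $\lambda_\ell$ are nonzero, of size $\pi^{-\ell}e^{o(\ell)}$.

For $x^2+y^2=1$, one of $x+\ell y$ and $x+(\ell+2)y$ has modulus at least $1/(C\ell)$. Hence $F=(x\lambda_\ell+y\rho\lambda_\ell')/\varphi^\ell$ satisfies $|F(0)|+|F''(0)|\ge e^{-o(\ell)}$. For $0<R'<R$, the two-constants theorem provides $k\in(0,1)$ and $C'$, independent of $F$, such that
$$|F(0)|+|F''(0)|\le C'\|F\|_{L^2(R',R)}^{k}\sup_{|\rho|\le5/4}|F|^{1-k}.$$
With (C.3) we get $\|F\|_{L^2(R',R)}\ge e^{-o(\ell)}$. Letting $R'\to R$ shows that the distance from $\rho\lambda_\ell'$ to $\mathbb R\lambda_\ell$ in $L^2((0,R),\rho^{d-1}d\rho)$ is positive and at least $\varphi(R)^\ell e^{-o(\ell)}$.

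There is thus a radial function $\chi\perp\lambda_\ell$ with $\langle\chi,\rho\lambda_\ell'\rangle=1$ and $\|\chi\|\le\varphi(R)^{-\ell}e^{o(\ell)}$. Divide $\chi Y$ by the density of $\nu$ and call the result $h_Y$. By (A.4), $\mathcal Z^*h_Y$ is a fixed positive multiple of $\iota Y$. This proves the case $\vartheta=-\frac12$. Jensen's inequality for the spectral measure gives the remaining exponents. ∎

**Lemma C.2 (Cancellation).** *We have $\mathcal ZQW^\dagger=0$. Under Assumption 3.6, $\|\mathcal C^{-\beta'}Q^2W^\dagger\|\le C_{\beta'}$ for $0\le\beta'<\beta$.*

*Proof.* The normal component of every field in $\overline{\operatorname{ran}\mathcal Z^*}$ is odd in $a$. So $QW^\dagger=Q\iota g$ with $g=\iota^*W^\dagger$, and (C.2) gives the first claim.

Since $\langle g,Y\rangle=\langle\tilde h,\mathcal C^\beta\iota Y\rangle$, Lemma C.1 shows that $g$ is odd and that its component of degree $\ell$ has norm at most $\varphi(R)^{2\beta\ell}e^{o(\ell)}$. The same holds for $q$.

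The sup norm of a harmonic exceeds its $L^2$ norm by a factor polynomial in its degree. A product of harmonics has no component above the sum of their degrees. Hence the odd function $q^2g$ satisfies the same bound. Apply Lemma C.1 with $\vartheta=-\beta'$ to each component of $Q^2W^\dagger=\iota(\tau^2q^2g)$ and sum. ∎

**Lemma C.3.** *Under the assumptions of Theorem 3.7,*
$$\|\mathcal ZW_t-f_\parallel\|\lesssim B_t,\qquad\|W_t\|\lesssim N_t,\qquad\sup_\Sigma|W_t|\lesssim\epsilon^{-1/2}N_t .$$

*Proof.* Let $V_t=W_t-W^\dagger-s_tQW^\dagger$. By Lemma C.2, $\mathcal ZV_t=\mathcal ZW_t-f_\parallel$ and
$$V_0=-W^\dagger,\qquad V_{t+1}=\mathcal TV_t+\alpha\epsilon s_tQ^2W^\dagger .$$
As $se^{-\Lambda s}$ is bounded, Lemmas A.1 and C.2 give, for $\vartheta\in\{0,\frac12\}$,
$$\|\mathcal C^\vartheta V_t\|\le C_{\beta'}e^{\Lambda s_t}\big((t+1)^{-\vartheta-\beta}+\epsilon(t+1)^{1-\vartheta-\beta'}\big).$$
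Here $\beta'<\beta$ is arbitrary, and $\beta'=0$ if $\beta=0$. Since $\epsilon(t+1)\lesssim1$, the first two bounds follow.

Finally, $W_{t+1}=(I+\alpha\epsilon Q)W_t+\alpha\mathcal Z^*(f_\parallel-\mathcal ZW_t)$ and $\sup|\mathcal Z^*f|\le\kappa\|f\|$. So $\sup|W_t|\lesssim e^{\Lambda s_t}\sum_{k<t}(k+1)^{-r}\lesssim\Gamma_t/\epsilon$. ∎

**Lemma C.4.** *Under the assumptions of Theorem 3.8, for each $\eta>0$, with probability tending to one,*
$$\|W_t\|\ge M^{-\eta}\epsilon^{-1/2}\Gamma_t\qquad\text{for all }t\le T_M\text{ with }s_t\ge1 .$$

*Proof.* Take $\eta$ small, and let $P$ be the spectral projection of $\mathcal C_\epsilon$ onto $[0,\eta\epsilon]$. On its range $\mathcal T\succeq1+\alpha\epsilon(\Lambda-\eta)$. From $W_t=\alpha\sum_{k<t}\mathcal T^k\mathcal CW^\dagger$ we get
$$\|W_t\|\ge M^{-C\eta}\,\epsilon^{-1}e^{\Lambda s_t}\|P\mathcal C^{1+\beta}\tilde h\| .\tag{C.4}$$

*An unstable direction.* Rotate so that $|q|$ is maximal at the first coordinate vector. Let $p$ be the unit-norm multiple of $\omega_1^{2K}\operatorname{Re}(\omega_1+i\omega_2)^\ell$, where $\ell$ is odd and $\varphi(R)^{2\ell}\asymp\epsilon^{1+\eta}$.

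As $\ell\to\infty$, the measure $p^2d\omega$ converges weakly to a multiple of $\cos^{4K}s\,ds$ on the first coordinate circle. Since $q^2$ is even, we can fix $K$ so that $\|(\Lambda-\tau^2q^2/\Lambda)p\|\le\eta/16$ for large $M$.

The components of $p$ have odd degrees within $2K$ of $\ell$. Thus $x=\iota p$ satisfies, by Lemma C.1,
$$\langle x,\mathcal Cx\rangle\lesssim\epsilon^{1+\eta},\qquad\|\mathcal C^{-1/2}x\|\lesssim\epsilon^{-(1+\eta)/2}.$$
Let $y=x+Qx/\Lambda$. By (C.2), $\|y\|\le2$, $\langle x,y\rangle=1$ and
$$\langle y,\mathcal C_\epsilon y\rangle=\langle x,\mathcal Cx\rangle+\epsilon\langle y,(\Lambda-Q^2/\Lambda)x\rangle\le\eta\epsilon/4 .$$
Hence $\|y-Py\|\le\frac12$ and $\langle x,Py\rangle\ge\frac12$. The unit vector $y_0=Py/\|Py\|$ therefore has $\|\mathcal C^{1/2}y_0\|\ge1/(4\|\mathcal C^{-1/2}x\|)$. By Jensen's inequality,
$$\|\mathcal C^{1+\beta}y_0\|\ge\|\mathcal C^{1/2}y_0\|^{2+2\beta}\ge\epsilon^{1+\beta+2\eta}.$$

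*The target excites it.* The kernel of $\mathcal L$ is smooth, so $\mu_j$ decays faster than every power of $j$. Only $M^{o(1)}$ eigenvalues exceed $\epsilon^2$, and the others contribute at most $\epsilon^{2+2\beta}$ to the last norm. Thus $\langle y_0,\mathcal C^{1+\beta}\tilde h\rangle$ is a linear form in the $\varsigma_j$ with some coefficient of modulus at least $\epsilon^{1+\beta+3\eta}$. Conditioning on the other variables shows that its modulus exceeds $\epsilon^{1+\beta+4\eta}$ with probability at least $1-\epsilon^\eta$. Insert this in (C.4) and rename $\eta$. ∎

## D Bounds for Gradient Descent

Write $\varrho_t=\|f_{w_t}-f_\parallel\|$ and $\varpi_t=\|\hat U_{w_t}-U\|_{C^2(\Xi)}$. Let $L_t$ be the Lipschitz constant of the map $\xi_m\mapsto w_{t,m}$. While $|w_t|_\infty\le1$, Lemma A.2 gives $\varpi_t\le C\varrho_t+M^{o(1)}\epsilon^2(1+\|w_t\|)$, and (A.3) gives
$$|w_{t+1}|_\infty\le\big(1+\alpha\epsilon\Lambda+C\epsilon|w_t|_\infty\big)|w_t|_\infty+C\epsilon\varpi_t,\tag{D.1}$$
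$$L_{t+1}\le(1+\alpha\epsilon\Lambda)L_t+C\epsilon\,(|w_t|_\infty+\varpi_t)(1+L_t).\tag{D.2}$$
For (D.2) we used that $|\nabla U(\xi+y)-\nabla U(\xi'+y)|\le C|\xi-\xi'||y|$ for $\xi,\xi'\in\Sigma$ and $|y|\le1$. This holds because $\nabla U$ vanishes on $\Sigma$ and $\nabla^2U$ is Lipschitz.

We also use Bernstein's inequality in a Hilbert space (Caponnetto and De Vito, 2007). The mean of $k$ i.i.d. vectors of norm at most $B$ and second moment at most $V^2$ deviates from its expectation by at most $C(B/k+V/\sqrt k)\log(2/p)$, with probability at least $1-p$. Apply it to the $M/2$ initial pairs, with Lemma C.3 and a union bound over $t\le T_M$. With probability tending to one,
$$\|Z[W_t]-\mathcal ZW_t\|\lesssim\epsilon N_t,\qquad\big|\,\|[W_t]\|^2-\|W_t\|^2\big|\lesssim\sqrt\epsilon\,N_t^2 .\tag{D.3}$$

### D.1 Proof of Theorem 3.7

Let $D_t=w_t-[W_t]$ and $\upsilon=\epsilon^{1-r}+M^{-r\delta/2}$. For $t\le(1-\delta)T_M$ we have $\Gamma_t\le\sqrt\epsilon N_t\le\upsilon$. We prove by induction that
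$$\|D_t\|\le N_t,\qquad\|ZD_t\|\le B_t,\qquad|w_t|_\infty\le(\log M)^{-2}.\tag{D.4}$$
This is clear at $t=0$. Assume it for all $k\le t$.

*Error terms.* By (D.3), $\|w_k\|\lesssim N_k$. Put
$$E_k=(f_{w_k}-Zw_k)+(Z[W_k]-\mathcal ZW_k).$$
By (A.2) and (D.3), $\|E_k\|\lesssim\epsilon N_k^2\lesssim\upsilon\Gamma_k$. Since
$$f_{w_k}-f_\parallel=ZD_k+(\mathcal ZW_k-f_\parallel)+E_k,$$
we obtain $\varrho_k,\varpi_k\lesssim B_k$. Summing (D.1) gives $|w_k|_\infty\lesssim\Gamma_k$ for $k\le t+1$.

By (A.3) and Lemma A.2,
$$G_k=\epsilon Qw_k-Z^*(f_{w_k}-f_\parallel)+E_k',$$
where
$$\|E_k'\|\lesssim\epsilon\,(|w_k|_\infty+\varrho_k+\epsilon)N_k\lesssim\upsilon\sqrt\epsilon\,B_k .$$

*Closing the induction.* Subtracting the sampled version of (C.1) yields
$$D_{k+1}=(I-\alpha Z^*Z+\alpha\epsilon Q)D_k-\alpha Z^*E_k+\alpha E_k' .$$
Lemma A.1 and $\epsilon(t+1)\lesssim1$ now give
$$\|D_{t+1}\|\lesssim\upsilon e^{\Lambda s_t}\sum_{k\le t}\Big(\frac{\epsilon^r}{(t-k+1)^{1/2}}+\frac{\sqrt\epsilon}{(k+1)^r}\Big)\lesssim\upsilon N_{t+1},\tag{D.5}$$
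$$\|ZD_{t+1}\|\lesssim\upsilon e^{\Lambda s_t}\sum_{k\le t}\Big(\frac{\epsilon^r}{t-k+1}+\frac{\sqrt\epsilon}{(t-k+1)^{1/2}(k+1)^r}\Big)\lesssim\upsilon B_{t+1}.$$
As $\upsilon$ is polynomially small, (D.4) holds at $t+1$.

The first claim of the theorem is $\varrho_t\lesssim B_t$. The second follows from $Zw_t\in\overline{\mathcal H}$ and $\|f_{w_t}-Zw_t\|\lesssim\epsilon N_t^2\lesssim M^{-r\delta}$. ∎

Inserting these bounds in (D.2) also gives $L_t\lesssim\Gamma_t$. In particular, $L_t\le1$ on this time interval.

### D.2 Proof of Theorem 3.8

Fix a small $\delta>0$. Theorem 3.7 gives $T(\gamma)>(1-\delta)T_M$, so it remains to prove the upper bound. All statements below hold with probability tending to one.

**Step 1: No neuron moves far.** By Chernoff's bound, at least $M^{3/4}$ neurons start within $M^{-1/(4d)}$ of each $\xi_m$. Comparing each neuron with the least displaced of these gives
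$$|w_t|_\infty\le M^{-1/(4d)}L_t+M^{-3/8}\|w_t\| .$$
Hence, for small $\delta$,
$$L_t\le M^{C\delta}\ \text{ and }\ \|w_t\|\le CM^{1/4}\quad\Longrightarrow\quad|w_t|_\infty\le M^{-1/(8d)} .\tag{D.6}$$
This applies to all $t\le(1-\delta)T_M$.

**Step 2: Energy estimates.** Let $w^\circ=w_{\lceil1/\epsilon\rceil}$. By Section D.1, $\|w^\circ\|\lesssim1$ and $\|f_{w^\circ}-f_\parallel\|\le\sqrt\epsilon$. Define
$$\tilde w_t=w_t-w^\circ,\qquad X_t=\|\tilde w_t\|^2,\qquad\mathcal E_t=\|f_{w_t}-f^*\|^2-\|f_\perp\|^2,\qquad\mathsf R_t=-\frac{\mathcal E_t}{\epsilon X_t}.$$
Consider a time at which $M^{1/4}\le X_t\le\sqrt M$, $\varrho_t\le1$ and $|w_t|_\infty\le M^{-1/(8d)}$. Put $\zeta_t=M^{-1/(8d)}+\varrho_t$. By (A.3) and (A.2),
$$\mathcal E_t=\varrho_t^2-\epsilon\langle w_t,Qw_t\rangle+O(\epsilon X_t\zeta_t),\qquad Z_{w_t}\tilde w_t=f_{w_t}-f_\parallel+O(\epsilon X_t).\tag{D.7}$$

By Lemma A.2, $G_t$ differs by $\lesssim\epsilon^2\sqrt{X_t}$ from
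$$Z_{w_t}^*(f^*-f_{w_t})=\epsilon Qw_t-Z_{w_t}^*(f_{w_t}-f_\parallel)+O(\epsilon|w_t|_\infty\|w_t\|).$$
Pair this with $\tilde w_t$ and use (D.7), together with $\|w^\circ\|\lesssim M^{-1/8}\sqrt{X_t}$. We obtain
$$\langle\tilde w_t,G_t\rangle=\epsilon X_t\big(\mathsf R_t+O(\zeta_t)\big).\tag{D.8}$$

Since $\|G_t\|\le C$, expanding the risk with (A.2) gives
$$\mathcal E_{t+1}\le\mathcal E_t-2\alpha\langle G_t,H_tG_t\rangle+\epsilon^{5/2}X_t,\qquad H_t=(1-C\epsilon)I-\tfrac\alpha2Z_{w_t}^*Z_{w_t}.\tag{D.9}$$
Here the sampling error was absorbed by Young's inequality. We have $\frac13I\preceq H_t\preceq I$, because $\|Z_{w_t}\|\le\kappa+o(1)$. Finally,
$$X_{t+1}=X_t+2\alpha\langle\tilde w_t,G_t\rangle+\alpha^2\|G_t\|^2 .\tag{D.10}$$

**Step 3: The quotient becomes positive.** Let $t_1=\lfloor(1-2\delta)T_M\rfloor$ and $t_2=\lfloor(1-\delta)T_M\rfloor$. Lemmas C.3 and C.4, with (D.3) and (D.5), give
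$$X_t=M^{o(1)}\,\Gamma_t^2/\epsilon\qquad(t_1\le t\le t_2).$$
So Step 2 applies on this interval with $\zeta_t=o(1)$. Summing (D.9) shows that $\sum_{t_1\le t<t_2}\|G_t\|^2\le C$. By (D.8) and (D.10),
$$(2\Lambda+o(1))(s_{t_2}-s_{t_1})=\log\frac{X_{t_2}}{X_{t_1}}\le2\alpha\epsilon\sum_{t_1\le t<t_2}(\mathsf R_t+o(1))+o(1).$$
Hence $\mathsf R_{t_3}\ge\frac34\Lambda$ for some $t_3\in[t_1,t_2]$.

**Step 4: The quotient stays positive.** Let $\gamma_1$ be a small constant, independent of $\delta$. Consider $t\ge t_3$ with
$$\mathsf R_t\ge\Lambda/2,\qquad M^{1/4}\le X_t\le\gamma_1/\epsilon,\qquad|w_t|_\infty\le M^{-1/(8d)} .$$
Then $\mathcal E_t<0$, so $\varrho_t^2\le2\langle f_\perp,f_{w_t}\rangle\le C\epsilon X_t$. Thus Step 2 applies, and (D.7) gives $\mathsf R_t\le C$ and $\|Z_{w_t}\tilde w_t\|^2\le C\epsilon X_t$.

From $H_t^{-1}\preceq I+3(I-H_t)$ we get $\langle\tilde w_t,H_t^{-1}\tilde w_t\rangle\le(1+C\epsilon)X_t$. By Cauchy–Schwarz,
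$$\langle G_t,H_tG_t\rangle\ge(1-C\epsilon)\,\langle\tilde w_t,G_t\rangle^2/X_t .$$
Combining this with (D.8)–(D.10) gives
$$\begin{aligned}\epsilon X_{t+1}(\mathsf R_{t+1}-\mathsf R_t)&\ge2\alpha(1-C\epsilon)\frac{\langle\tilde w_t,G_t\rangle^2}{X_t}-2\alpha\epsilon\mathsf R_t\langle\tilde w_t,G_t\rangle-\epsilon^{5/2}X_t\\&\ge-C\epsilon^2X_t\zeta_t .\end{aligned}$$
For small $\gamma_1$ we conclude that
$$X_{t+1}\ge(1+\tfrac12\alpha\epsilon\Lambda)X_t,\qquad\mathsf R_{t+1}\ge\mathsf R_t-C\epsilon\big(M^{-1/(8d)}+\sqrt{\epsilon X_t}\big).$$

Since $\epsilon X_{t_3}\ge M^{-2r\delta-o(1)}$, this geometric growth can last at most $9\delta T_M$ steps. The total decrease of $\mathsf R_t$ over these steps is at most $C\sqrt{\gamma_1}+o(1)$, which is less than $\Lambda/4$ for small $\gamma_1$. By (D.2), $1+L_t$ grows by a factor of at most $1+C\epsilon$ per step. So $L_t\le M^{C\delta}$, and (D.6) preserves the bound on $|w_t|_\infty$.

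By induction, there is a time $t\le(1+9\delta)T_M$ with $\epsilon X_t>\gamma_1$ and $\mathsf R_t\ge\Lambda/2$. At that time $\mathcal E_t\le-\Lambda\gamma_1/2$. Take $\gamma_0=\Lambda\gamma_1/2$. Since $\delta$ was arbitrarily small, the theorem follows. ∎
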